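\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{\mathcal{R}}
\def\I{\mathcal{I}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\eps{\varepsilon}

\title{The Gap Needed to Learn the Best Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far ahead the best expert must stay for a learner to match its regret up to an additive constant. We study two settings. In the first, the learner must never fall more than a constant behind a default expert. In the second there is no such restriction, but there are countably many experts. In both, an eventual lead of $g(n)$, with $g$ nondecreasing, is sufficient if and only if $\sum_n g(n)n^{-3/2}=\infty$. Thus a lead of $\sqrt n/\log n$ is enough and a lead of $\sqrt n/(\log n)^{1.01}$ is not. With a default expert the transition is abrupt: when the series converges, the optimal excess regret is $\sqrt{2n\log\log n}$, including the leading constant. When it diverges, we find the minimax excess regret for integer gaps with unit steps to within an additive $2$. We also show that a biased lazy subgradient method with an adaptive step size handles a lead of $\sqrt n/\log n$.
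\end{abstract}

\section{Introduction}

A learner who combines several experts has \emph{efficient regret}, in the terminology of \citet{AL}, if its regret has the order of the smallest regret among them. The usual guarantees add a term of order $\sqrt n$, which swamps the regret of a good expert. Anderson and Leith show that this term can be replaced by a constant when one expert eventually stays about $\sqrt n$ ahead of the others. They ask whether a smaller gap would do, perhaps with an adaptive step size.

The question is most pressing when the learner cannot afford to follow the current leader. Suppose an operator has a trusted system in service and is offered a replacement. The operator will not accept a total loss more than $\eps$ above that of the trusted system, whatever the data. We call such a learner \emph{safe}. If the replacement is persistently better, the operator would also like to move over to it and forgo only a bounded part of the benefit. Known guarantees for safe learners allow them to forgo about $\sqrt{n\log n}$. This is more than the whole benefit of replacing a system with $\sqrt n$ regret by one with zero regret. A similar difficulty arises without any safety requirement when there are infinitely many experts, since the learner cannot pay a fixed price to try each of them.

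We show that one criterion settles both problems. An eventual lead of $g(n)$ can be turned into bounded regret against the best expert if and only if
\begin{equation}\label{eq:test}
\sum_{n\ge1}\frac{g(n)}{n^{3/2}}=\infty .
\end{equation}
In particular, a safe learner can exploit a persistent lead that is smaller than the fluctuations of a random walk.

Theorem~\ref{thm:main} proves this for a safe learner with two experts. It also shows that when \eqref{eq:test} fails, the optimal excess regret jumps to $\sqrt{2n\log\log n}$, which is what a lead of zero already gives. Theorem~\ref{thm:minimax} finds the size of the bounded term. For example, with a lead of $\sqrt n$ from time $n_0$ onwards it is $\Theta(n_0/\eps)$. Theorem~\ref{thm:adaptive} gives a lazy subgradient method whose step size adapts to the data, which is safe and needs a lead of only $\sqrt n/\log n$. Theorem~\ref{thm:countable} proves the criterion for countably many experts. There \eqref{eq:test} also decides a question with no gap in it: whether a learner can stay within $o(g(n))$ of every expert whenever some expert does.

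\subsection{Related Work}

The closest work is that of \citet{AL}. Their biased lazy subgradient method settles on the second of two experts once it leads by $\sqrt n+\beta\log n$. In the worst case it is within $O(\sqrt n)$ of both experts. With finitely many experts and no safety requirement, a gap is in fact unnecessary. FlipFlop \citep{flipflop} has regret within a constant factor of that of follow-the-leader, and so has bounded regret if the leader eventually stops changing; see also \citet{smart}. \citet{hints} combine finitely many algorithms that can be restarted and have monotone regret bounds. These methods are not safe, and their guarantees do not cover infinitely many experts.

A second line of work studies safe learners \citep{evendar,KP,pareto,ABprod}. It shows that constant regret to one expert is compatible with regret $O(\sqrt{n\log n})$ to another, and that this order is optimal in the worst case. For countably many experts, a prior gives regret $O(\sqrt n)$ to each one \citep{HP}. Second-order bounds give constant regret for i.i.d.\ losses with separated means \citep{GSE,squint}, where the gap grows linearly. We know of no earlier characterisation of the gaps that allow bounded regret in either setting.

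Our tools are classical. Backward induction along a random walk goes back to \citet{cover}, and the mixture in Lemma~\ref{lem:mixture} is that of \citet{robbins}. Condition \eqref{eq:test} is the test of \citet{DE} for the rate of escape of a three-dimensional walk. \citet{HKK} establish it for walks conditioned to stay nonnegative. The expectation $U(N)$ of Section~\ref{sec:barrier} is studied by \citet{DW} and \citet{DSW}, who also survey earlier work on moving boundaries. Exponents for square-root boundaries are due to \citet{breiman} and \citet{GP}, and \citet{harvey} use such boundaries to find the optimal anytime regret for two experts. The random walk estimates in Lemmas~\ref{lem:price} and~\ref{lem:sqrt} are therefore known in substance. We prove them in the form that we need.

\section{Preliminaries}

At step $i$, expert $k$ proposes an action $z_{k,i}$ in a convex set $X$. The learner plays a convex combination of the proposals and then sees a loss vector $\ell_i$. We assume that $b_{k,i}=\ell_i^Tz_{k,i}\in[0,1]$, and write $L_{k,n}=\sum_{i\le n}b_{k,i}$. Let $\R_n$ and $\R_{k,n}$ be the regrets of the learner and of expert $k$ against the best fixed action. Only differences of regrets will appear, and these equal differences of cumulative losses. Our algorithms are deterministic and use only the numbers $b_{k,i}$. Our lower bounds also hold for the expected regret of a randomised learner, by applying them to its mean weights.

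Until Section~\ref{sec:countable} there are two experts, and expert 1 is the default. Let $x_i\in\I=[0,1]$ be the weight on expert 2, and put
\[
d_i=b_{1,i}-b_{2,i}\in[-1,1],\qquad S_n=\sum_{i\le n}d_i,\qquad W_n=\sum_{i\le n}x_id_i .
\]
Then
\[
S_n=\R_{1,n}-\R_{2,n},\qquad \R_n-\R_{1,n}=-W_n,\qquad \R_n-\R_{2,n}=S_n-W_n .
\]
Fix $\eps\in(0,1]$. An algorithm is \emph{$\eps$-safe} if $W_n\ge-\eps$ for all $n$ and all loss sequences. For lower bounds we use \emph{sign sequences}, in which $d_i=\pm1$. They are realised by the fixed actions $(1,0)$ and $(0,1)$ of the simplex, with $\ell_i=\frac12(1+d_i,1-d_i)$.

A \emph{gap function} is a nondecreasing $g:\{0,1,\dots\}\to[0,\infty)$ with $g(0)=0$. When we define one by a formula, the value at $0$ is understood to be $0$. It is \emph{wide} if \eqref{eq:test} holds and \emph{narrow} otherwise. Since $2/\sqrt j\le\sum_{n\ge j}n^{-3/2}\le3/\sqrt j$, every narrow function is $o(\sqrt n)$, and
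\begin{equation}\label{eq:abel}
g\text{ is wide}\iff\sum_{n\ge1}\frac{g(n)-g(n-1)}{\sqrt n}=\infty .
\end{equation}
Expert $k$ \emph{leads} expert $j$ by $g$ if $\R_{j,n}-\R_{k,n}\ge g(n)$ for all sufficiently large $n$. The learner is not told when the lead begins. Accordingly, $O(1)$ and $o(1)$ terms may depend on the loss sequence.

\begin{example}\label{ex:sqrt}
Take the two fixed actions above and $\ell_i=(c\sqrt i-c\sqrt{i-1},\,0)$, where $0<c<1$. Then $\R_{2,n}=0$ and $S_n=c\sqrt n$. The biased method of \citet{AL} plays $x_{n+1}=P_\I((S_n-\beta\log n)/\sqrt n)$, where $P_\I$ is projection onto $\I$. This tends to $c$, so $\R_n\sim c(1-c)\sqrt n$. The $(A,B)$-Prod method of \citet{ABprod}, tuned for horizon $n$ with $\eta=\frac12\sqrt{(\log n)/n}$, keeps the weight on expert 2 below $2\eta e^{\eta S_n}=o(1)$. Its regret is $(c-o(1))\sqrt n$. The algorithms below have bounded regret here for every $c$.
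\end{example}

Write $Tu(s)=\frac12(u(s+1)+u(s-1))$. Several of our algorithms use the following standard step.

\begin{lemma}[One Step]\label{lem:step}
Suppose $u_{n+1}$ is convex on $[S_n-1,S_n+1]$ with slopes in $\I$, and $Tu_{n+1}(S_n)\le u_n(S_n)$. Then
\begin{equation}\label{eq:bet}
x_{n+1}=\tfrac12\big(u_{n+1}(S_n+1)-u_{n+1}(S_n-1)\big)
\end{equation}
lies in $\I$ and gives $W_{n+1}-W_n\ge u_{n+1}(S_{n+1})-u_n(S_n)$.
\end{lemma}
\begin{proof}
The number $x_{n+1}$ is the slope of a chord. A convex function lies below its chord, so $u_{n+1}(S_n+d)\le Tu_{n+1}(S_n)+x_{n+1}d$ for $|d|\le1$.
\end{proof}

\section{Gap Property of the Barrier Method}\label{sec:barrier}

The method runs a sequence of \emph{trials}. Each risks a small amount on the hypothesis that $S_n$ will stay above a rising barrier.

A trial is specified by a gap function $g$ and three times $t<m\le N$. It starts at time $t$, the barrier applies from time $m$, and the barrier stops rising at time $N$. Put $G_n=\lfloor g(\min\{n,N\})\rfloor-1$. For $n\ge N$ let $u_n(s)=(s-G_N)^+$. For $n=N-1,\dots,t$ and integer $s$, let
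\begin{equation}\label{eq:rec}
u_n(s)=\begin{cases}0&\text{if $n\ge m$ and $s\le G_n$,}\\ Tu_{n+1}(s)&\text{otherwise,}\end{cases}
\end{equation}
and interpolate linearly between integers. The trial plays \eqref{eq:bet}. It ends at the first time $n\ge m$ at which $S_n<G_n+1$, if there is one.

The learner cannot use weights outside $\I$, so we must check that the barrier preserves the shape of $u_n$.

\begin{lemma}[Feasibility]\label{lem:shape}
Each $u_n$ is convex with slopes in $\I$, and $u_n(s)\ge u_{n+1}(s)\ge(s-G_N)^+$. For any times $p\le n$ of the trial, including its first and last,
\begin{equation}\label{eq:trial}
W_n-W_p\ge u_n(S_n)-u_p(S_p).
\end{equation}
If the trial never ends then $x_n=1$ for all $n>N$.
\end{lemma}
\begin{proof}
We prove convexity by backward induction. The operator $T$ preserves convexity, so we need only treat $m\le n<N$. Let $q_j=u_{n+1}(G_n+j)$. Since $G_n\le G_{n+1}$, we have $q_j=0$ for $j\le0$. The values of $u_n$ at $G_n-1,G_n,G_n+1,G_n+2$ are therefore
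\[
0,\qquad0,\qquad q_2/2,\qquad(q_1+q_3)/2 .
\]
The second differences at $G_n$ and $G_n+1$ are $q_2/2\ge0$ and $(q_1+q_3)/2-q_2\ge0$. Those further left are zero, and those further right are second differences of $Tu_{n+1}$. So $u_n$ is convex.

It vanishes far to the left and equals $s-G_N$ far to the right, so its slopes lie in $\I$. Convexity gives $Tu_{n+1}\ge u_{n+1}$, and $u_{n+1}$ vanishes wherever the first case of \eqref{eq:rec} applies. Hence $u_n\ge u_{n+1}\ge u_N$.

The functions $u_n$ and $Tu_{n+1}$ are linear between integers. They therefore agree everywhere if $n<m$, and on $[G_n+1,\infty)$ if $n\ge m$. Thus Lemma~\ref{lem:step} applies at each step of the trial, which gives \eqref{eq:trial}. Finally, \eqref{eq:bet} equals $1$ when $n\ge N$ and $S_n\ge G_N+1$.
\end{proof}

By \eqref{eq:trial}, a trial loses at most $u_t(S_t)$. We call this its \emph{price}. Let $\xi_n$, $n\ge t$, be a simple symmetric random walk with $\xi_t=s\in\mathbb Z$. For $n\ge m$ put
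\[
\tau=\min\{j\ge m:\xi_j<\lfloor g(j)\rfloor\},\qquad Z_n=(\xi_n-\lfloor g(n)\rfloor+1)\mathbf1\{\tau>n\},\qquad U(n)=\E Z_n .
\]
Then \eqref{eq:rec} says that $u_t(s)=U(N)$.

\begin{lemma}[Vanishing Price]\label{lem:price}
If $g$ is wide then, for fixed $t$, $m$ and $s\in\mathbb R$, we have $u_t(s)\to0$ as $N\to\infty$.
\end{lemma}
\begin{proof}
By interpolation we may take $s\in\mathbb Z$. Let $\Delta_n=\lfloor g(n)\rfloor-\lfloor g(n-1)\rfloor$. On $\{\tau>n\}$ we have $Z_n\ge1$, so $Y=Z_n+\xi_{n+1}-\xi_n$ is nonnegative, and
\[
Z_{n+1}=(Y-\Delta_{n+1})^+\le Y-\Delta_{n+1}\mathbf1\{\tau>n+1\}.
\]
The conditional means of $Y$ and $Y^3$ are $Z_n$ and $Z_n^3+3Z_n$. It follows that
\begin{equation}\label{eq:decay}
U(n+1)\le U(n)-\Delta_{n+1}\Pr(\tau>n+1),
\end{equation}
and that $\E Z_n^3\le\E Z_m^3+3(n-m)U(m)\le Cn$ for a constant $C$. H\"older's inequality now gives $U(n)^3\le Cn\,\Pr(\tau>n)^2$.

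Suppose the nonincreasing sequence $U(n)$ has a positive limit. Then $\sqrt n\,\Pr(\tau>n)$ is bounded away from zero. Summing \eqref{eq:decay} gives $\sum_n\Delta_n/\sqrt n<\infty$. This contradicts \eqref{eq:abel}, because $\lfloor g\rfloor$ is wide.
\end{proof}

Let $\G$ be a nonempty countable set of wide gap functions, listed so that each occurs infinitely often. The \emph{barrier method} plays $x_i=0$ up to a time $t_1$, which is $0$ unless stated otherwise. Trial $j$ starts at time $t_j$ and uses the $j$th function in the list. It takes $m=2t_j+1$ and the least $N\ge m$ for which
\begin{equation}\label{eq:budget}
u_{t_j}(S_{t_j}^+)\le\eps_j:=\frac{\eps}{j(j+1)} .
\end{equation}
Such an $N$ exists by Lemma~\ref{lem:price}. If trial $j$ ends, its last time is $t_{j+1}$.

\begin{lemma}[Barrier Gap]\label{lem:barrier}
On every loss sequence the barrier method satisfies
\begin{equation}\label{eq:strong}
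W_n-W_p\ge-S_p^+-\eps\qquad\text{for all }0\le p\le n .
\end{equation}
In particular it is $\eps$-safe. If expert 2 leads by some $g\in\G$, then $x_n=1$ for all large $n$.
\end{lemma}
\begin{proof}
By \eqref{eq:trial} and \eqref{eq:budget}, any initial part of trial $j$ contributes at least $-\eps_j$ to $W$. Since $\sum_j\eps_j=\eps$, this proves \eqref{eq:strong} for $p\le t_1$. If $p$ lies in trial $j$, Lemma~\ref{lem:shape} gives
\[
u_p(S_p)\le u_{t_j}(S_p)\le u_{t_j}(0)+S_p^+\le\eps_j+S_p^+ .
\]
So from time $p$ on, that trial loses at most $\eps_j+S_p^+$. Adding the later trials gives \eqref{eq:strong}.

Suppose $S_n\ge g(n)$ for $n\ge n_0$. A trial that uses $g$ and starts after $n_0$ cannot end. So there are only finitely many trials, and the last one never ends. Lemma~\ref{lem:shape} completes the proof.
\end{proof}

\section{Learning the Best of Two Experts Safely}

\subsection{Narrow Gaps}

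The next lemma allows the loss against the default to grow with $n$. We need this generality in Section~\ref{sec:countable}.

\begin{lemma}[Narrow Gap]\label{lem:narrow}
Let $f$ and $g$ be narrow, and let $0<\delta<1$. Suppose an algorithm has $W_n\ge-f(n)$ for all $n$ on every sign sequence. Then there is a sign sequence on which $S_n\ge g(n)$ and $W_n\le\delta S_n$ for all large $n$, and
\[
\limsup_{n\to\infty}\frac{S_n}{\sqrt{2n\log\log n}}\ge1 .
\]
\end{lemma}
\begin{proof}
The function $F(n)=f(n)+g(n)+n^{1/4}$ is narrow. Fix an integer $D\ge1$ and put $B_n=D+S_n$. Draw the signs from the law $Q$ under which, given the past, $d_{n+1}=\pm1$ with probability $(B_n\pm1)/(2B_n)$. Then $B_n\ge1$ always. A path of length $n$ on which $B$ stays positive has probability $2^{-n}B_n/D$.

Let $\xi$ be a simple symmetric walk from $0$. The reflection principle gives
\begin{equation}\label{eq:green}
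\E_Q\frac1{B_n}=\frac{\Pr(\min_{i\le n}\xi_i>-D)}{D}=\frac{\Pr(-D<\xi_n\le D)}{D}\le\min\Big\{\frac1D,\frac1{\sqrt{n+1}}\Big\}.
\end{equation}
The last step holds because $(-D,D]$ contains $D$ integers with the parity of $n$, each of probability at most $1/\sqrt{n+1}$.

Let $Y_n=(W_n+F(n))/B_n\ge0$, so that $Y_0=0$. The two possible values of $W_{n+1}+F(n+1)$ are nonnegative, and their average is $W_n+F(n+1)$. In the conditional mean of $Y_{n+1}$, each has coefficient $1/(2B_n)$, except that the downward step is omitted when $B_n=1$. Therefore
\[
\E_Q[Y_{n+1}\mid d_1,\dots,d_n]\le Y_n+\frac{F(n+1)-F(n)}{B_n}.
\]
Stop when $Y_n$ first exceeds $\delta/2$. Optional stopping at bounded times, followed by a limit, gives
\[
\frac\delta2\,Q\Big(\sup_nY_n>\frac\delta2\Big)\le\sum_{n\ge1}\big(F(n)-F(n-1)\big)\min\Big\{\frac1D,\frac1{\sqrt n}\Big\},
\]
where we used \eqref{eq:green}. By \eqref{eq:abel} and dominated convergence, the right side tends to $0$ as $D\to\infty$. So for large $D$, with positive probability,
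\[
W_n+f(n)+g(n)+n^{1/4}\le\tfrac\delta2(D+S_n)\qquad\text{for all }n .
\]
As $W_n+f(n)\ge0$, this forces $S_n\to\infty$. Once $S_n\ge D$, it gives both $g(n)\le\delta S_n$ and $W_n\le\delta S_n$.

Under $Q$, each step is upward with conditional probability at least $1/2$. We can therefore couple $S$ with $\xi$ so that $S_n\ge\xi_n$ for all $n$. The claim about the limit superior then holds almost surely, by the law of the iterated logarithm.
\end{proof}

\subsection{The Integral Test}

We will feed the output of one algorithm to another as its default expert. The first algorithm may beat both of its inputs, and so hide the gap from the second. To prevent this we report a \emph{padded loss}, defined by $\tilde L_0=0$ and
\begin{equation}\label{eq:pad}
\tilde L_n=\max\big\{\tilde L_{n-1}+(1-x_n)b_{1,n}+x_nb_{2,n},\ \min\{L_{1,n},L_{2,n}\}\big\}.
\end{equation}

\begin{lemma}[Padding]\label{lem:pad}
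For the barrier method, each increment of $\tilde L$ is at least the true loss at that step and at most $1$. Moreover,
\[
\min\{L_{1,n},L_{2,n}\}\le\tilde L_n\le L_{1,n}+\eps .
\]
If expert 2 leads by some $g\in\G$, then $\tilde L_n\le L_{2,n}+O(1)$.
\end{lemma}
\begin{proof}
Both lower bounds are immediate from \eqref{eq:pad}. The increments are at most $1$ because $\min\{L_{1,n},L_{2,n}\}\le\tilde L_{n-1}+1$.

Let $p\le n$ be the last time at which $\tilde L_p=\min\{L_{1,p},L_{2,p}\}=L_{1,p}-S_p^+$. Time $0$ has this property. No padding is added between $p$ and $n$, so by \eqref{eq:strong},
\[
\tilde L_n=L_{1,n}-S_p^+-(W_n-W_p)\le L_{1,n}+\eps .
\]
Under the gap assumption, $x_n=1$ eventually. At such steps $\tilde L_n-L_{2,n}\le\max\{\tilde L_{n-1}-L_{2,n-1},0\}$, which proves the last claim.
\end{proof}

The next lemma covers sequences without a wide gap. Its first part is a version of the known worst-case bound for safe learners. The proof is in the Appendix.

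\begin{lemma}[Mixtures]\label{lem:mixture}
(a) There is an $\eps$-safe algorithm with $S_n-W_n\le(1+o(1))\sqrt{n\log n}$ on every sequence.

(b) There is an $\eps$-safe algorithm with $S_n-W_n\le(1+o(1))\sqrt{2n\log\log n}$ whenever $S_n\ge0$ for all large $n$.
\end{lemma}

We can now prove the main result.

\begin{theorem}[Integral Test]\label{thm:main}
Let $\G$ be a nonempty countable set of wide gap functions. There is an algorithm with $\R_n\le\R_{1,n}+\eps$ for all $n$ on every sequence, and with the following further guarantees.
\begin{enumerate}
\item \emph{Wide Gap}. If expert 2 leads by some $g\in\G$, the algorithm eventually follows expert 2 alone, and $\R_n\le\min\{\R_{1,n},\R_{2,n}\}+O(1)$.
\item \emph{Ordered Experts}. If $\R_{2,n}\le\R_{1,n}$ for all large $n$, then $\R_n\le\R_{2,n}+(1+o(1))\sqrt{2n\log\log n}$.
\item \emph{Worst Case}. On every sequence, $\R_n\le\R_{2,n}+(1+o(1))\sqrt{n\log n}$.
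\end{enumerate}
Conversely, let $g$ be narrow and $0<\delta<1$. Take any algorithm for which $\sup_n(\R_n-\R_{1,n})$ is finite on each sign sequence. Then there is a sign sequence on which expert 2 leads by $g$, $\R_{2,n}=0$ for all large $n$, and
\[
\R_n\ge(1-\delta)\sqrt{2n\log\log n}\qquad\text{for infinitely many }n .
\]
\end{theorem}
\begin{proof}
We use three layers, each with safety parameter $\eps/3$. Layer 1 is the barrier method. Layer 2 runs Lemma~\ref{lem:mixture}(b), with layer 1 as the default and $\tilde L$ as its reported loss. Layer 3 runs Lemma~\ref{lem:mixture}(a), with layer 2 as the default and its true loss reported. In every layer the other input is expert 2.

By Lemma~\ref{lem:pad}, the reported losses lie in $[0,1]$, and the true loss of layer 2 is at most the loss computed from them. So layer 2 has loss at most $\tilde L_n+\eps/3\le L_{1,n}+2\eps/3$, and layer 3 has loss at most $L_{1,n}+\eps$.

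In case 1, layer 1 eventually follows expert 2, by Lemma~\ref{lem:barrier}. The other layers then mix expert 2 with itself. In case 2, the lead seen by layer 2 is $\tilde L_n-L_{2,n}\ge\min\{S_n,0\}$, which is eventually nonnegative. So Lemma~\ref{lem:mixture}(b) applies, and layer 3 adds at most $\eps/3$. Case 3 is the guarantee of layer 3.

For the converse, there is a finite sign sequence, of length $t$ say, all of whose continuations have $W_n\ge W_t-1$. Otherwise we could concatenate continuations that each lower $W$ by more than $1$, and $\R_n-\R_{1,n}$ would be unbounded on the result. Apply Lemma~\ref{lem:narrow} to the algorithm after this prefix, with $f=1$, gap function $r\mapsto g(t+r)+t$, and parameter $\delta/2$. On the resulting sequence, for all large $n$,
\[
S_n\ge g(n)\qquad\text{and}\qquad S_n-W_n\ge(1-\delta/2)(S_n-S_t)-t .
\]
Expert 2 is then a best fixed action, so $\R_{2,n}=0$. The bound on the limit superior in Lemma~\ref{lem:narrow} completes the proof.
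\end{proof}

\subsection{Discussion}

Informally, a learner who holds weight $x$ until $S_n$ meets the barrier risks $x(S_n-G_n)$. When the barrier rises by $\Delta$, an amount $x\Delta$ is no longer at risk. In the hardest case $S_n-G_n$ is of order $\sqrt n$, so the weight can grow by a factor of about $1+\Delta/\sqrt n$. A small initial weight can reach $1$ when the product of these factors diverges. This is condition \eqref{eq:abel}.

If $\G$ contains a function of order $\sqrt n/\log n$, one algorithm covers every lead $c\sqrt n$ with $c>0$, including Example~\ref{ex:sqrt}. Safety takes care of the other easy regimes of \citet{AL}, in which the default is better than expert 2 or comparable to it. Our worst-case bound exceeds theirs by a factor of order $\sqrt{\log n}$. As noted in the Introduction, no safe learner can avoid this factor.

\subsection{The Size of the Bounded Term}

Let $M(g,n_0,\eps)$ be the infimum of those $M$ for which some $\eps$-safe algorithm guarantees $\sup_n(\R_n-\R_{2,n})\le M$ whenever $S_n\ge g(n)$ for all $n\ge n_0$. Here the algorithm may know $g$ and $n_0\ge1$.

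For real $\nu$ let $H_\nu(y)=e^{y^2/4}D_\nu(y)$, where $D_\nu$ is the parabolic cylinder function. For integers $\nu\ge0$ these are the Hermite polynomials $1,y,y^2-1,\dots$. As $\nu$ runs over $[1,\infty)$, the largest real zero of $H_\nu$ increases continuously and strictly from $0$ to $\infty$ \citep[see][]{EM}. For $c>0$, let $\nu(c)>1$ be the value for which this zero is $c$.

\begin{theorem}[Minimax Regret]\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item \emph{General Gap}. Let $g$ be wide and integer valued, with $g(n+1)\le g(n)+1$ for $n\ge n_0$. Define $U$ with $t=s=0$ and $m=n_0$, and suppose $U(n_0)>\eps$. Let $N$ be the first time at which $U(N)\le\eps$. Then
\[
g(N)-2\le M(g,n_0,\eps)\le g(N).
\]
\item \emph{Square-Root Gap}. Let $g(n)=\lfloor c\sqrt n\rfloor$ and $\nu=\nu(c)$. For $n_0$ large enough in terms of $c$, and all $\eps\in(0,1]$,
\[
M(g,n_0,\eps)=\Theta\Big(\big(n_0^{\nu/2}/\eps\big)^{1/(\nu-1)}\Big),
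\]
with constants depending only on $c$. Without knowing $n_0$, the barrier method with $\G=\{g\}$ attains the upper bound with $\eps/\log^2n_0$ in place of $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bound in part 1, run one trial with times $(0,n_0,N)$, and follow expert 1 if it ends. Its price is $U(N)\le\eps$, so it is safe. Under the gap assumption it never ends, and Lemma~\ref{lem:shape} gives $W_n\ge S_n-G_N-\eps\ge S_n-g(N)$.

For the lower bound put $n=N-1\ge n_0$. Suppose a safe algorithm guarantees excess regret at most $g(n)-1$. Run it on independent uniform signs, so that $S$ is the walk $\xi$ and $\E W_n=0$. A path with $\tau>n$ can be continued by upward steps to satisfy the gap assumption for ever. On such a path $W_n\ge S_n-g(n)+1=Z_n$. On every other path $W_n\ge-\eps$. So $0=\E W_n\ge U(n)-\eps>0$, a contradiction. Hence $M(g,n_0,\eps)\ge g(N-1)-1\ge g(N)-2$.

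For part 2, Lemma~\ref{lem:sqrt} in the Appendix gives $U(n)=\Theta(n_0^{\nu/2}n^{(1-\nu)/2})$ for $n\ge n_0$. In particular $U(n_0)>1$ for large $n_0$, so part 1 applies. From $U(N)\le\eps<U(N-1)$ we get $\sqrt N=\Theta((n_0^{\nu/2}/\eps)^{1/(\nu-1)})$, as required.

Now run the barrier method. No trial ends at or after time $n_0$, and $t_{j+1}\ge2t_j+1$. So every trial has $t_j<n_0$, $j\le1+\log_2n_0$ and $S_{t_j}^+\le c\sqrt{n_0}$. The value $u_t(s)$ is nondecreasing in both $m$ and $s$. We may therefore bound it by Lemma~\ref{lem:sqrt} with $m=2n_0$ and $s=\lceil c\sqrt{n_0}\rceil$. The time $N_j$ chosen in \eqref{eq:budget} thus satisfies $\sqrt{N_j}=O((n_0^{\nu/2}/\eps_j)^{1/(\nu-1)})$. Throughout trial $j$ we have $W_n\ge u_n(S_n)-\eps\ge S_n-g(N_j)$, which proves the claim.
\end{proof}

\begin{example}
The largest zero of $H_2(y)=y^2-1$ is $1$, so a lead of $\lfloor\sqrt n\rfloor$ has minimax excess regret $\Theta(n_0/\eps)$. The largest zero of $H_3(y)=y^3-3y$ is $\sqrt3$, so a lead of $\lfloor\sqrt{3n}\rfloor$ gives $\Theta(n_0^{3/4}/\sqrt\eps)$. The constant in the gap thus determines the exponent in the regret.
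\end{example}

\section{Lazy Subgradient Method with Adaptive Step Size}

The barrier method needs a table of values $u_n$. We now give a closed-form rule that reaches $\sqrt n/\log n$. Like the rule of \citet{AL}, it projects a bias plus a multiple of $S_n$ onto $\I$. It measures time by
\[
V_n=e^4+\sum_{i\le n}d_i^2 ,
\]
so it needs a smaller gap when the losses of the two experts are close.

A trial has parameters $\gamma\in(0,1]$ and $v_*$. For $e^4\le v\le v_*$ define
\[
G(v)=\frac{\gamma\sqrt v}{\log v},\qquad a(v)=\Big(\frac{\log v}{\log v_*}\Big)^{\gamma/8},\qquad\alpha(v)=\frac{\gamma\,a(v)}{4\sqrt v\log v}.
\]
Put $v_n=\min\{V_n,v_*\}$. As long as $S_n\ge G(v_n)$, play
\begin{equation}\label{eq:lazy}
x_{n+1}=P_\I\Big(a(v_n)+\alpha(v_n)\big(S_n+2-G(v_n)\big)\Big).
\end{equation}
When $S_n<G(v_n)$, play $x_{n+1}=0$ and start the next trial at time $n+1$. The first trial starts at time $0$. If trial $j$ starts at time $t$, it uses $\gamma=1/j$ and chooses $v_*>V_t$ so large that
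\begin{equation}\label{eq:vstar}
a(V_t)|\zeta|+\alpha(V_t)(1+\zeta^2/2)\le\eps_j,\qquad\text{where }\zeta=S_t+2-G(V_t).
\end{equation}
This is possible because the left side is a multiple of $(\log v_*)^{-\gamma/8}$.

\begin{theorem}[Adaptive Subgradient Efficiency]\label{thm:adaptive}
This algorithm is $\eps$-safe. If there is a $c>0$ such that $\R_{1,n}-\R_{2,n}\ge c\sqrt{V_n}/\log V_n$ for all large $n$, then $\R_n\le\min\{\R_{1,n},\R_{2,n}\}+O(1)$.
\end{theorem}
\begin{proof}
Fix a trial. Since $\log v\ge4$, differentiation gives
\begin{equation}\label{eq:derivs}
0<G'\le1,\qquad aG'\ge\alpha,\qquad a'=\frac{\alpha}{2\sqrt v},\qquad\frac1{2v}\le-\frac{\alpha'}\alpha\le\frac1v .
\end{equation}
Define
\[
\phi(v,s)=\max_{x\in\I}\Big\{x\big(s+2-G(v)\big)-\frac{(x-a(v))^2}{2\alpha(v)}\Big\}.
\]
The unique maximiser is $x=P_\I(a+\alpha(s+2-G))$. It equals $\partial_s\phi$ and is $\alpha$-Lipschitz in $s$. So a step that uses \eqref{eq:lazy} satisfies
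\begin{equation}\label{eq:smooth}
\phi(v_n,S_{n+1})\le\phi(v_n,S_n)+x_{n+1}d_{n+1}+\tfrac12\alpha(v_n)d_{n+1}^2 .
\end{equation}

Suppose $s+2\ge G(v)$. Then $x\ge a$, and $\phi\ge0$ because $a\in\I$. Put $y=(x-a)/\alpha$. The envelope theorem and \eqref{eq:derivs} give
\[
\partial_v\phi=-xG'+a'y+\tfrac12\alpha'y^2\le\alpha\Big(-1+\frac{y}{2\sqrt v}-\frac{y^2}{4v}\Big)\le-\tfrac34\alpha .
\]
This applies at $s=S_{n+1}$ for all $v\in[v_n,v_{n+1}]$, since $S_{n+1}\ge G(v_n)-1$ and $G(v)\le G(v_n)+1$. On that interval $\alpha(v)\ge(v_n/v)\alpha(v_n)\ge\frac23\alpha(v_n)$. If $v_{n+1}-v_n=d_{n+1}^2$, integrating over $v$ therefore cancels the last term of \eqref{eq:smooth}, and
\[
x_{n+1}d_{n+1}\ge\phi(v_{n+1},S_{n+1})-\phi(v_n,S_n).
\]
At the one step where the clock reaches $v_*$, this inequality can fail by at most $\alpha(v_n)/2\le\alpha(V_t)$. Afterwards it holds with equality, because $x_{n+1}=1$ and $\phi(v_*,s)=s+2-G(v_*)$ at the points visited.

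Maximising over all real $x$ gives $\phi(V_t,S_t)\le a(V_t)\zeta+\alpha(V_t)\zeta^2/2$. By \eqref{eq:vstar}, after each step of trial $j$ that uses \eqref{eq:lazy},
\[
W_n-W_t\ge\phi(v_n,S_n)-\eps_j\ge-\eps_j .
\]
Summing over trials proves safety.

Under the gap assumption, a sufficiently late trial with $1/j\le c$ cannot end. So some trial lasts for ever. Taking $x=1$ in the definition of $\phi$ shows that during this trial
\[
W_n\ge S_n-G(v_*)-\frac1{2\alpha(v_*)}-\eps .\qedhere
\]
\end{proof}

Since $V_n\le n+e^4$, the theorem covers every lead $c\sqrt n/\log n$. On sign sequences $V_n=n+e^4$. So by Theorem~\ref{thm:main}, no safe algorithm can replace $\log V_n$ by a higher power of $\log V_n$.

\section{Infinitely Many Experts}\label{sec:countable}

Now let the experts be $k=1,2,\dots$, and drop the safety requirement. The time from which the best expert leads expert $j$ may depend on $j$. A learner who would risk a substantial loss on every new candidate can be made to suffer that loss infinitely often. It must therefore treat some candidate cautiously, and the same test reappears.

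\begin{theorem}[Countably Many Experts]\label{thm:countable}
Let $g$ be an unbounded gap function with increments at most $1$. The following are equivalent.
\begin{enumerate}
\item \emph{Integral Test}. $\sum_ng(n)n^{-3/2}=\infty$.
\item \emph{Distinct Experts}. There is an algorithm such that, whenever an expert $k$ leads every other expert by $g$, we have $\R_n\le\R_{k,n}+O(1)$.
\item \emph{No Gap}. There is an algorithm such that, whenever an expert $k$ satisfies $\R_{k,n}\le\R_{j,n}+o(g(n))$ for each $j$, we have $\R_n\le\R_{k,n}+o(g(n))$.
\end{enumerate}
If the series diverges, the algorithm in 2 can also guarantee $\R_n\le\R_{1,n}+\eps$ on every sequence. If it converges, then for every narrow $f$ and every algorithm there is an instance in which some expert $k$ leads every other by $g$, but $\R_n\ge\R_{k,n}+f(n)$ infinitely often.
\end{theorem}
\begin{proof}
\emph{1 implies 2.} We use a cascade, as \citet{AL} suggest for finitely many experts, but pass padded losses between its levels. Level 1 follows expert 1 and reports $\tilde L^{(1)}_n=L_{1,n}$. Level $k\ge2$ runs the barrier method with level $k-1$ as the default and expert $k$ as the other input. It uses safety parameter $2^{1-k}\eps$, start time $t_1=k$ and $\G=\{g/q:q=1,2,\dots\}$. It takes $\tilde L^{(k-1)}$ as the loss of its default, and reports its own padded loss $\tilde L^{(k)}$.

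By Lemma~\ref{lem:pad} and induction, the reported losses at each step lie in $[0,1]$ and dominate the true losses, and
\begin{equation}\label{eq:cascade}
\min_{j\le k}L_{j,n}\le\tilde L^{(k)}_n\le\tilde L^{(k-1)}_n+2^{1-k}\eps .
\end{equation}
At step $i$ all levels $k\ge i$ have the same output, and the learner plays it. This involves only finitely many experts. Over the first $n$ steps the learner agrees with every level above $n$. By \eqref{eq:cascade}, its loss is at most $\tilde L^{(k)}_n+\eps$ for every $k$. Taking $k=1$ gives safety.

Suppose that $k\ge2$ and that for each $j<k$ there is a $c_j>0$ such that expert $k$ leads expert $j$ by $c_jg$. By \eqref{eq:cascade}, there is a $q$ with $\tilde L^{(k-1)}_n-L_{k,n}\ge g(n)/q$ for all large $n$. Lemma~\ref{lem:pad} gives $\tilde L^{(k)}_n\le L_{k,n}+O(1)$, and so $\R_n\le\R_{k,n}+O(1)$. For $k=1$ this conclusion follows from safety. This proves 2 under a weaker hypothesis, which we use next.

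\emph{1 implies 3.} Relist the experts so that each occurs infinitely often. Give the expert in position $j$ the modified loss
\[
b'_{j,i}=\frac12\Big(b_{j,i}+\frac{g(i)-g(i-1)}{j}\Big)\in[0,1],
\]
and run the cascade on these losses. Let $k$ be any position of the expert in the hypothesis of 3. For $j<k$,
\[
L'_{j,n}-L'_{k,n}\ge\frac12\Big(\frac1j-\frac1k-o(1)\Big)g(n).
\]
So the learner's modified loss is at most $L'_{k,n}+O(1)$. Its true loss is at most twice its modified loss, whence $\R_n\le\R_{k,n}+g(n)/k+O(1)$. Since $k$ can be taken arbitrarily large, 3 follows.

\emph{The convergent case.} We prove the last assertion of the theorem. With $f=g$, it rules out both 2 and 3.

There are three actions, with losses $(1+d_i)/4$, $(1-d_i)/4$ and $1$, where $d_i=\pm1$. Divide time into stages $k=2,3,\dots$. During stage $k$, expert $k$ takes the second action. Experts $2,\dots,k-1$ take the third. Expert 1 and all experts $j>k$ take the first.

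Suppose stage $k$ starts at time $t$. Let $x_i$ be the learner's weight on expert $k$, and put $S'_n=\sum_{t<i\le n}d_i$ and $W'_n=\sum_{t<i\le n}x_id_i$. The third action is always worse than the first, and $L_{k,t}=L_{1,t}$. So during this stage
\begin{equation}\label{eq:stage}
\R_n-\R_{1,n}\ge-t-\tfrac12W'_n,\qquad\R_{1,n}-\R_{k,n}=\tfrac12S'_n .
\end{equation}
If some nonempty finite string of signs leads to $W'_n<-2(t+f(n))$, play that string and end the stage. At its end, $\R_n\ge\R_{1,n}+f(n)$.

Suppose first that every stage ends. Then each expert other than expert 1 eventually takes the third action for ever. It falls behind expert 1 by at least $n/2-O(1)$, which eventually exceeds $g(n)$. So the assertion holds for expert 1.

Otherwise there is a stage $k$ in which $W'_n\ge-2(t+f(n))$ on every continuation. Apply Lemma~\ref{lem:narrow} with $\delta=1/2$ and the narrow functions $r\mapsto2(t+f(t+r))$ and $r\mapsto2g(t+r)$. Let the stage continue for ever along the resulting sequence. By \eqref{eq:stage}, expert $k$ leads expert 1 and every expert $j>k$ by $g$. It leads experts $2,\dots,k-1$ by a linear amount. Also $\R_n-\R_{k,n}\ge S'_n/4-t$ for all large $n$. This exceeds $\sqrt n$ infinitely often, while $f(n)=o(\sqrt n)$.
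\end{proof}

These guarantees are compatible with sublinear worst-case regret. Apply Lemma~\ref{lem:mixture}(a) with the cascade as the default. As the other input take any algorithm with regret $O(\sqrt n)$ to each expert, such as that of \citet{HP}. The result loses at most $\eps$ more than the cascade, and has regret $O(\sqrt{n\log n})$ to each expert on every sequence.

\section{Summary and Conclusions}

A lead of $g(n)$ allows bounded regret against the best expert exactly when $\sum_ng(n)n^{-3/2}$ diverges. This holds both for a safe learner with two experts and for an unrestricted learner with countably many. A lazy subgradient rule with an adaptive step size attains the gap $\sqrt n/\log n$, which is optimal among powers of the logarithm. The bounded term can be large near the threshold, and Theorem~\ref{thm:minimax} shows that a safe learner cannot avoid this.

We have assumed that $g$ is nondecreasing and that the lead holds at every sufficiently late time. It remains open to find the corresponding criterion when the lead is promised only along a sparse set of times.

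\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Let $\mu$ be the probability measure on $(0,e^{-e})$ with density $1/\big(\lambda\log(1/\lambda)(\log\log(1/\lambda))^2\big)$. In cases (a) and (b) respectively, define
\begin{align*}
\psi_n(s)&=\eps\int\frac{e^{\lambda s}}{\cosh^n\lambda}\,d\mu(\lambda)&&\text{on }\D=\mathbb R,\\
\psi_n(s)&=\kappa\int\frac{\sinh(\lambda(s+1))}{\lambda\cosh^n\lambda}\,d\mu(\lambda)&&\text{on }\D=[-1,\infty),
\end{align*}
where $0<\kappa\le1/2$. In both cases $\psi_n$ is nonnegative, increasing and strictly convex on $\D$. Also $T\psi_{n+1}(s)=\psi_n(s)$ when $s-1\in\D$. We have $\psi_n(0)\le1$ and $\psi_n'(0)\le1$, and $\psi_n'$ is unbounded. Let $\sigma_n\ge0$ be the point at which $\psi_n'=1$, and for $s\in\D$ put
\[
u_n(s)=\min_{r\in\D,\ r\le s}\{\psi_n(r)+s-r\}.
\]
The minimiser is $r=\min\{s,\sigma_n\}$. So $u_n$ is convex with slopes in $\I$, and $u_n(s)\ge(s-\sigma_n)^+$. If $s-1\in\D$ then $r-1\in\D$. Using $r\pm1$ in the definition of $u_{n+1}(s\pm1)$ gives $Tu_{n+1}(s)\le u_n(s)$. Thus Lemma~\ref{lem:step} applies whenever $S_n-1\in\D$.

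In case (a), play \eqref{eq:bet} throughout, noting that $u_0(0)\le\eps$. In case (b), play $x_{n+1}=0$ when $S_n<0$. On the $j$th maximal interval of times with $S_n\ge0$, starting at $t$ say, play \eqref{eq:bet} with $\kappa$ chosen so that $\psi_t(S_t)\le\eps_j$. Both algorithms are $\eps$-safe. We have $S_n-W_n\le\sigma_n+\eps$ at all times in case (a), and throughout the final, infinite interval in case (b).

It remains to bound $\sigma_n$ for fixed $\kappa$. By convexity, $\sigma_n\le r$ whenever $r>0$ and $\psi_n(r)\ge r+1$. Let $\sqrt n\le r\le2\sqrt{n\log n}$, and restrict the integral to $r/n\le\lambda\le r/n+1/\sqrt n$. This interval has $\mu$-measure $(\sqrt n/r)(\log n)^{-1+o(1)}$. Since $\cosh\lambda\le e^{\lambda^2/2}$, on this interval
\[
\frac{e^{\lambda r}}{\cosh^n\lambda}\ge e^{r^2/(2n)-1/2},\qquad\frac{\sinh(\lambda(r+1))}{\lambda}\ge\frac{n}{8r}\,e^{\lambda r}.
\]
Fix $\eta\in(0,1)$. In case (a), the choice $r=\sqrt{(1+\eta)n\log n}$ gives $\psi_n(r)\ge n^{(1+\eta)/2-o(1)}$. In case (b), the choice $r=\sqrt{2(1+\eta)n\log\log n}$ gives $\psi_n(r)\ge\sqrt n(\log n)^{\eta-o(1)}$. Each bound exceeds $r+1$ for large $n$. As $\eta$ is arbitrary, the lemma follows.
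\end{proof}

\begin{lemma}[Square-Root Price]\label{lem:sqrt}
Let $g(n)=\lfloor c\sqrt n\rfloor$ and $\nu=\nu(c)$. Let $m$ be large enough in terms of $c$, let $0\le t<m$, and let $s$ be an integer with $0\le s\le c\sqrt m+1$. Then $U(N)\le Cm^{\nu/2}N^{(1-\nu)/2}$ for all $N\ge m$. If $t=s=0$, then also $U(N)\ge C^{-1}m^{\nu/2}N^{(1-\nu)/2}$. Here $C$ depends only on $c$.
\end{lemma}
\begin{proof}
Constants, including those implicit in $\asymp$, depend only on $c$ and may change from line to line. We use the standard identities $H_\nu''-yH_\nu'+\nu H_\nu=0$ and $H_\nu'=\nu H_{\nu-1}$, and the fact that $H_\nu(y)\sim y^\nu$ as $y\to\infty$. These hold for all real $\nu$ \citep[Chapter 12]{NIST}.

The function $h(v,r)=v^{\nu/2}H_\nu(r/\sqrt v)$ satisfies $h_v+\frac12h_{rr}=0$. The zero of $H_\nu$ at $c$ is simple, by uniqueness for the differential equation. Hence
\begin{equation}\label{eq:hsize}
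h(v,r)\asymp(r-c\sqrt v)\,r^{\nu-1}\qquad\text{for }r\ge c\sqrt v .
\end{equation}
For $r\ge c\sqrt v/2$ we also have $4|h_{vv}|=|h_{rrrr}|\le Cr^{\nu-4}\le Cv^{-3/2}r^{\nu-1}$. Write $h_n=h(n,\cdot)$. Taylor expansion about $(n+1,r)$ gives, for large $n$,
\begin{equation}\label{eq:taylor}
|Th_{n+1}(r)-h_n(r)|\le Cn^{-3/2}h_n(r)\qquad\text{for }r\ge c\sqrt n+\tfrac14 .
\end{equation}

\emph{Upper bound.} On $\{\tau>n\}$ we have $\xi_n+3\ge c\sqrt n+2$, and so $h_{n+1}(\xi_{n+1}+3)\ge0$. By \eqref{eq:taylor}, the quantity $\E[h_n(\xi_n+3);\tau>n]$ grows by a factor of at most $1+Cn^{-3/2}$ at each step. At $n=m$ it is at most $C\E|\xi_m+3|^\nu\le Cm^{\nu/2}$. It is therefore at most $Cm^{\nu/2}$ for all $n\ge m$. By \eqref{eq:hsize}, $h_N(\xi_N+3)\ge C^{-1}N^{(\nu-1)/2}Z_N$ on $\{\tau>N\}$. The upper bound follows.

\emph{Lower bound.} Let $t=s=0$ and $\bar h_n(r)=h_n(r)\mathbf1\{r\ge c\sqrt n\}$. We claim that for large $n$ and all $r$,
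\begin{equation}\label{eq:sub}
T\bar h_{n+1}(r)\ge(1-Cn^{-3/2})\,\bar h_n(r).
\end{equation}
This is trivial for $r<c\sqrt n$. For $r\ge c\sqrt n+\frac14$ it follows from \eqref{eq:taylor}, because $H_\nu$ is negative just to the left of $c$. In the remaining range,
\[
\bar h_n(r)\le(\tfrac14+o(1))H_\nu'(c)\,n^{(\nu-1)/2},\qquad\tfrac12\bar h_{n+1}(r+1)\ge(\tfrac12-o(1))H_\nu'(c)\,n^{(\nu-1)/2},
\]
which proves the claim.

The function $\bar h_n$ vanishes wherever the walk is stopped, and $\E\bar h_m(\xi_m)\ge C^{-1}m^{\nu/2}$ by the central limit theorem. Iterating \eqref{eq:sub} gives
\begin{equation}\label{eq:hlower}
\E[\bar h_N(\xi_N);\tau>N]\ge C^{-1}m^{\nu/2}.
\end{equation}

We next control the large values of $\xi_N$. By \eqref{eq:decay}, $(g(2n)-g(n))\Pr(\tau>2n)\le U(n)$. The upper bound therefore gives $\Pr(\tau>n)\le C(m/n)^{\nu/2}$ for all $n\ge m$. Put $m_j=\min\{2^jm,N\}$. By Minkowski's inequality and independence of increments,
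\begin{align*}
\|\xi_N\mathbf1\{\tau>N\}\|_{2\nu}
&\le\|\xi_m\|_{2\nu}+\sum_{j:\,m_j<N}\|\xi_{m_{j+1}}-\xi_{m_j}\|_{2\nu}\,\Pr(\tau>m_j)^{1/(2\nu)}\\
&\le C\sqrt m+C\sum_{j:\,m_j<N}(m\,m_j)^{1/4}\le C(mN)^{1/4}.
\end{align*}
For $A\ge1$, split according to whether $r\le A\sqrt N$. Then \eqref{eq:hsize} gives
\[
\bar h_N(r)\le C(A\sqrt N)^{\nu-1}(r-c\sqrt N)^++C(A\sqrt N)^{-\nu}|r|^{2\nu}.
\]
On $\{\tau>N\}$ we have $(\xi_N-c\sqrt N)^+\le Z_N$. So \eqref{eq:hlower} yields
\[
C^{-1}m^{\nu/2}\le C(A\sqrt N)^{\nu-1}U(N)+CA^{-\nu}m^{\nu/2}.
\]
Taking $A$ to be a large constant completes the proof.
\end{proof}

\end{document}
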